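\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SDP}{\operatorname{SDP}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\hQ}{\widehat Q}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\textbf{Worst-case modularity guarantees for local maximizers of total variation relaxations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
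Total variation methods look for the leading module of a network by locally maximizing a smooth function of one real variable per node. We ask how much modularity a local maximizer is sure to deliver. For the usual smoothing $|t|^p$ with $1<p<2$, the answer is essentially none. Whatever $C^2$ node penalty is added, there are weighted graphs whose optimum $Q^*$ is arbitrarily close to its largest possible value $1/4$, while all level sets of some local maximizer have modularity close to zero or negative. Smoothings with bounded curvature behave differently. For $p=2$ and each $q\in(0,1/4]$ we construct a convex penalty such that, on every graph with $Q^*\ge q$, every local maximizer rounds to a set of modularity at least $Q^*/(3\ln(1/q))-d_{\max}/(4\vol G)$. This is the order obtained from semidefinite programming. The logarithm is necessary for second-order stationary points of $C^2$ objectives of this form, with any number of variables per node, when the rounding treats equal values equally. If $Q^*\ge 1/4-\varepsilon$, a second smoothing, tuned to $\varepsilon$, brings every local maximizer within $2\varepsilon^{1/4}$ of the optimum after rounding. The first construction also gives a relaxation of Max-Cut, with one variable per node, all of whose local maximizers round to $3/4$-approximations.

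\bigskip
\noindent\textbf{MSC2020 subject classifications.} 90C26. 90C27. 68W25. 91D30.

\section{Introduction}
The modularity of Newman and Girvan \cite{NG} is one of the standard ways to decide whether a group of nodes is a community. Its maximization is NP-hard \cite{Brandes}, and the methods used on large networks are mostly local: they improve a solution until no small change helps. Their output is therefore only as good as the local optimum they reach. The modularity landscape is known to be highly degenerate \cite{Good}, and it contains barriers even for the stochastic block model \cite{OGP}. In this work we study whether the landscape can be redesigned, without adding variables, so that all of its local maximizers are good.

We first fix the notation. Let $G=(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$ with nonnegative weight matrix $A$, loops allowed. The degrees $d_i=\sum_jA_{ij}$ are assumed positive, $d_{\max}$ is the largest of them and $\vol G=\sum_id_i$. We put
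\[
P_{ij}=\frac{A_{ij}}{\vol G},\qquad \pi_i=\frac{d_i}{\vol G},\qquad B_{ij}=P_{ij}-\pi_i\pi_j ,
\]
and write $\pi(S)=\sum_{i\in S}\pi_i$, $\Pi=\diag(\pi)$ and $\|x\|_\pi^2=\sum_i\pi_ix_i^2$. Sums over $ij$ run over ordered pairs. The complement of $S$ is $\bar S$ and its indicator vector is $\one_S$.

\begin{definition}[Modularity and leading module]
The modularity of $S\subseteq V$ is $Q(S)=\sum_{i,j\in S}B_{ij}$. A leading module is a set attaining $Q^*=\max_SQ(S)$. The modularity of a partition $\cC$ of $V$ is $Q(\cC)=\sum_{S\in\cC}Q(S)$.
\end{definition}

Let $\cut(\cC)$ be the sum of $P_{ij}$ over the pairs that lie in different parts of $\cC$. This is the fraction of the edge weight that runs between parts. Then
\begin{equation}\label{eq:Qcut}
Q(\cC)=1-\cut(\cC)-\sum_{S\in\cC}\pi(S)^2,\qquad Q(S)=\pi(S)\pi(\bar S)-\tfrac12\cut(\{S,\bar S\}),
\end{equation}
so that $0\le Q^*\le1/4$. For a fractional assignment $z\in[-1,1]^n$ we set
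\begin{equation}\label{eq:Qhat}
\hQ(z)=\frac14z^\top Bz=\frac18\sum_{ij}(\pi_i\pi_j-P_{ij})(z_i-z_j)^2 .
\end{equation}
Both the second equality and the identity $\hQ(\one_S-\one_{\bar S})=Q(S)$ hold because the rows of $B$ sum to zero.

Continuous approaches to modularity start with the linear spectral method \cite{Newman}. They include total variation formulations \cite{Boyd,Hu} and nonlinear eigenvectors \cite{TMH}. Cristofari, Rinaldi and Tudisco \cite{CRT} consider
\[
TV_Q^p(x)=\frac12\sum_{ij}\Big(\frac{d_id_j}{\vol G}-A_{ij}\Big)|x_i-x_j|^p
\]
on a box. They prove that for $p=1$ the global maximum is $Q^*$ up to scaling. They then maximize the smooth version with $p=1.4$ by an active-set method and threshold the result, which works very well on their benchmarks. Their convergence analysis concerns stationarity, and it gives no bound on the modularity of the set that is returned.

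Worst-case bounds are available from semidefinite programming \cite{CW,DD,DLT,GM,KMM}. They are also known for local maximizers of its low-rank factorizations \cite{BM,MMMO}. In both cases every node carries a vector, whose dimension grows with the required accuracy. To the best of our knowledge, no comparable bound is known for the local maximizers of a relaxation with a single variable per node.

We work with the following family of such relaxations:
\begin{equation}\label{eq:Phi}
\max_{x\in[-a,b]^n}\ \Phi(x)=\frac12\sum_{ij}(\gamma\pi_i\pi_j-P_{ij})\,\phi(x_i-x_j)-\sum_i\pi_i\,\psi(x_i).
\end{equation}
Here $a,b>0$, the even kernel $\phi$ replaces the absolute value, $\psi$ is a node penalty and $\gamma\in(0,1]$ is a resolution parameter as in \cite{RB}. The problem of \cite{CRT} has $\phi(t)=|t|^p$, $\psi=0$ and $\gamma=1$. Whatever $\gamma$ is, we always measure the result by the standard modularity $Q$.

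We make three contributions.

\textbf{1.} We give two members of \eqref{eq:Phi} whose local maximizers are all good. The first has a quadratic kernel and a penalty that depends only on a number $q$. On every graph with $Q^*\ge q$, each local maximizer gives modularity at least $Q^*/(3\ln(1/q))$, up to a rounding loss of $d_{\max}/(4\vol G)$ (Theorem~\ref{thm:module}). This follows from an inequality for arbitrary signed weights (Theorem~\ref{thm:main}), which also gives the ratio $3/4$ for Max-Cut. The second has the kernel $\sqrt{h^2+t^2}$. Each of its local maximizers comes within $3h$ of the modularity of any partition, with any number of parts, that cuts at most an $h^4$ fraction of the edge weight (Theorem~\ref{thm:separated}).

\textbf{2.} We show what the family cannot do. With the kernel $|t|^p$, $1<p<2$, no $C^2$ penalty and no $\gamma\in(0,1]$ gives any such guarantee on weighted graphs (Theorem~\ref{thm:power}). With $C^2$ kernels and penalties, the logarithm in Theorem~\ref{thm:module} is unavoidable for second-order stationary points, even if the nodes carry vectors (Theorem~\ref{thm:log}). Both statements concern roundings that treat equal values equally. In this sense one variable per node already achieves the best order.

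\textbf{3.} The guarantees hold at approximate second-order points. We bound the number of gradient and curvature steps that are needed to reach one (Theorem~\ref{thm:alg}).

Section~\ref{sec:guarantees} proves the guarantees and compares them with earlier work. Section~\ref{sec:limits} contains the two negative results. Section~\ref{sec:algorithm} describes the algorithm, whose analysis is in Appendix~\ref{app}, and Section~\ref{sec:conclusions} lists some open questions.

\section{Modularity guarantees via penalized total variation}\label{sec:guarantees}
We use local optimality only through the first two derivatives.

\begin{definition}
Let $\Phi$ be of class $C^2$. A point of a box is \emph{second-order stationary} if it satisfies the first-order conditions for maximizing $\Phi$ on the box, and the Hessian with respect to the variables that are not at a bound is negative semidefinite. For $\tau\ge0$, a point $x\in\R^n$ is \emph{$\tau$-stable} if
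\[
\|\Pi^{-1}\nabla\Phi(x)\|_\pi\le\tau\qquad\text{and}\qquad\nabla^2\Phi(x)\preceq\tau\Pi .
\]
\end{definition}

Every local maximizer is second-order stationary. A second-order stationary point in the interior of the box is $0$-stable.

\subsection{A penalty for arbitrary networks}
Consider a quadratic form minus a separable penalty $\psi$. At a local maximizer, the second-order condition bounds the combinatorial optimum from above by an average of $\psi''$. The first-order condition bounds the value of the rounded point from below in terms of $\psi'$. We choose $\psi$ so that the two bounds can be compared node by node.

Let
\[
r(t)=\max\{-1,\min\{1,t\}\},\qquad\kappa(t)=|t-r(t)|,\qquad H(t)=\int_0^tr(s)\,ds .
\]
Thus $H(t)=t^2/2$ on $[0,1]$ and $H(t)=t-1/2$ for $t\ge1$. For $\alpha>0$ define
\begin{equation}\label{eq:beta0}
Z=\int_0^\infty e^{-H(t)/\alpha}dt,\qquad
\beta_0(\alpha)=\frac1Z\int_0^\infty\kappa(t)e^{-H(t)/\alpha}dt=\frac{\alpha^2e^{-1/(2\alpha)}}{Z}.
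\end{equation}
Given $\beta>\beta_0(\alpha)$, put
\[
w(t)=\frac1\alpha\,e^{H(t)/\alpha}\int_0^t(\beta-\kappa(s))\,e^{-H(s)/\alpha}ds,\qquad t\ge0 .
\]
The penalty $\psi=\psi_{\alpha,\beta}$ is the even function determined by
\[
\psi(0)=\psi'(0)=0,\qquad\psi''(t)=\min\{w'(|t|),2\}.
\]
We also need the constants
\begin{equation}\label{eq:R}
c=\frac{(\beta-\beta_0(\alpha))\,Z\,e^{1/(2\alpha)}}{\alpha}>0,\qquad R=2+\alpha\max\{0,\ln(\alpha/c)\}.
\end{equation}

\begin{lemma}\label{lem:penalty}
The function $\psi=\psi_{\alpha,\beta}$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\alpha\psi''(t)\le r(t)\psi'(t)-\kappa(t)+\beta$ for all $t\in\R$.
\item $\psi'(t)>t$ for $t\ge R$, and $t^2/2-\psi(t)\le R$ for all $t\in\R$.
\item $0<\psi''\le2$, and $\psi''$ is Lipschitz with constant $4/\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry it is enough to consider $t\ge0$. Differentiating $w$ gives
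\begin{equation}\label{eq:stein}
\alpha w'=rw-\kappa+\beta .
\end{equation}
On $[0,1]$ we have $\kappa=0$ and $w\ge0$, so $w'=(tw+\beta)/\alpha$ is positive and increasing. For $t\ge1$ we write $\int_0^t=\int_0^\infty-\int_t^\infty$ in the definition of $w$ and find
\[
w(t)=t-1+\alpha-\beta+c\,e^{(t-1)/\alpha},\qquad w'(t)=1+\frac c\alpha\,e^{(t-1)/\alpha}.
\]
Hence $w'$ is continuous, positive and increasing on $[0,\infty)$, and $w'(R-1)\ge2$. Let $t_1\le R-1$ be the least $t\ge0$ with $w'(t)\ge2$.

On $[0,t_1]$ we have $\psi'=w$ and $\psi''\le w'$, so (i) follows from \eqref{eq:stein}. On $[t_1,\infty)$ the left side of (i) is constant. The right side increases there, since its derivative is $\psi'+2t$ for $t<1$ and $1$ for $t>1$. This proves (i).

Next, $\psi'(1)>0$, $\psi''\ge1$ on $[1,\infty)$ and $\psi''=2$ on $[R-1,\infty)$. Therefore
\[
\psi'(t)>t-1+\max\{0,t-R+1\}\qquad(t\ge1).
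\]
So $t-\psi'(t)$ is at most $1$ on $[0,R]$ and is negative on $[R,\infty)$. Integrating gives (ii).

Finally, $\psi''$ is constant on $[t_1,\infty)$. On $(0,t_1)$ we have $0\le\alpha w''=w+tw'\le4$ if $t<1$, and $0\le\alpha w''=w'-1\le1$ if $t>1$. This proves (iii).
\end{proof}

Fractional assignments are rounded by the usual sweep through the nodes.

\begin{lemma}\label{lem:round}
Let $C$ be a symmetric matrix and let $z\in[-1,1]^n$. One pass through the coordinates produces $s\in\{-1,1\}^n$ with
$s^\top Cs\ge z^\top Cz+\sum_iC_{ii}(1-z_i^2)$.
\end{lemma}
\begin{proof}
The function $\sum_{i\ne j}C_{ij}z_iz_j$ is affine in each coordinate. So each coordinate in turn can be moved to $-1$ or $1$ without decreasing it. The diagonal terms change by the stated sum.
\end{proof}

We now prove the main inequality. It holds for arbitrary signed weights, and it compares a local maximizer with the value of the semidefinite relaxation
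\[
\SDP(C)=\max\{\langle C,X\rangle:\ X\succeq0,\ X_{ii}=1\ \text{for all } i\}\ \ge\ \OPT(C)=\max_{s\in\{-1,1\}^n}s^\top Cs .
\]

\begin{theorem}\label{thm:main}
Let $\pi$ be a positive probability vector and let $C$ be a symmetric matrix with $\sum_j|C_{ij}|\le\pi_i$ for all $i$. Let $\alpha>0$, $\beta>\beta_0(\alpha)$, $\psi=\psi_{\alpha,\beta}$ and
\[
F(x)=\frac12x^\top Cx-\sum_i\pi_i\psi(x_i).
\]
For $b\ge R$, every second-order stationary point of $F$ on $[-b,b]^n$ is $0$-stable. Moreover, let $x$ be any $\tau$-stable point, and set $z_i=r(x_i)$ and $U=\sum_i\pi_i\psi''(x_i)$. Then
\begin{equation}\label{eq:two}
\SDP(C)\le U+\tau\qquad\text{and}\qquad z^\top Cz\ge\alpha U-\beta-\tau .
\end{equation}
In particular,
\begin{equation}\label{eq:main}
z^\top Cz\ \ge\ \alpha\,\SDP(C)-\beta-(1+\alpha)\tau .
\end{equation}
\end{theorem}
\begin{proof}
If $x$ lies in the box and $x_i=b$, then $\nabla_iF(x)\le\pi_i(b-\psi'(b))<0$ by Lemma~\ref{lem:penalty}(ii). This violates the first-order conditions, and the case $x_i=-b$ is symmetric. So stationary points are interior, which proves the first claim.

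Let $x$ be $\tau$-stable. The condition on the Hessian reads $C\preceq\diag\big(\pi_i(\psi''(x_i)+\tau)\big)$. Taking the inner product with any $X\succeq0$ with unit diagonal gives $\langle C,X\rangle\le U+\tau$.

For the second inequality, note that $(Cx)_i=\pi_i\psi'(x_i)+\nabla_iF(x)$ and that $|z^\top\nabla F(x)|\le\tau\|z\|_\pi\le\tau$. Also $|(Cz)_i|\le\pi_i$, because $|z_j|\le1$ for all $j$. Therefore
\[
z^\top Cz=z^\top Cx-(x-z)^\top Cz\ \ge\ \sum_i\pi_i\big(r(x_i)\psi'(x_i)-\kappa(x_i)\big)-\tau .
\]
By Lemma~\ref{lem:penalty}(i) the right side is at least $\alpha U-\beta-\tau$.
\end{proof}

For the leading module problem we obtain the following.

\begin{theorem}\label{thm:module}
Fix $q\in(0,1/4]$, and let $\alpha=1/(2\ln(1/q))$ and $\beta=\alpha^{3/2}q$. Let $G$ be any graph with $Q^*\ge q$, and consider
\[
\Phi(x)=\frac{TV_Q^2(x)}{4\vol G}-\sum_i\pi_i\,\psi_{\alpha,\beta}(x_i).
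\]
Let $x$ be a second-order stationary point of $\Phi$ on $[-3,3]^n$, or any $\tau$-stable point with $\tau\le\alpha q/25$. Let $z_i=r(x_i)$, and let $S=\{i:s_i=1\}$ be obtained from $z$ by Lemma~\ref{lem:round} with the matrix $B$. Then
\[
\hQ(z)\ge\frac{Q^*}{3\ln(1/q)}\qquad\text{and}\qquad Q(S)\ge\frac{Q^*}{3\ln(1/q)}-\frac{d_{\max}}{4\vol G}.
\]
\end{theorem}
\begin{proof}
We have $e^{-1/(2\alpha)}=q$ and $\alpha\le1/(2\ln4)<0.361$. Since $H(t)\le t^2/2$, the Gaussian integral gives $Z>\frac54\sqrt\alpha$. The formula in \eqref{eq:R} then gives $c=\sqrt\alpha\,Z-\alpha>\alpha/4$. Hence $\beta>\beta_0(\alpha)$ and $R\le2+\alpha\ln4<3$.

The matrix $C=B/2$ satisfies $\sum_j|C_{ij}|\le\pi_i$ and $\SDP(C)\ge2Q^*$. By \eqref{eq:Qhat}, the corresponding function $F$ is $\Phi$. From \eqref{eq:main} and $q\le Q^*$ we get
\[
\hQ(z)=\frac12z^\top Cz\ge\alpha Q^*-\frac\beta2-\frac{(1+\alpha)\tau}2
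\ge\alpha Q^*\Big(1-\frac{\sqrt\alpha}2-\frac{1+\alpha}{50}\Big)\ge\frac23\,\alpha Q^* .
\]
This is the first bound. Since $B_{ii}\ge-\pi_i^2$, Lemma~\ref{lem:round} gives $Q(S)\ge\hQ(z)-\frac14\sum_i\pi_i^2$, and $\sum_i\pi_i^2\le d_{\max}/\vol G$.
\end{proof}

For $\tau=0$ and $q\to0$, the proof replaces the constant $3$ by $2+o(1)$. By \eqref{eq:two}, each computed point also certifies the upper bound $Q^*\le(U+\tau)/2$, whether or not $Q^*\ge q$. If no lower bound on $Q^*$ is known, one can try $q=1/4,1/8,\dots$ and keep the best set. Only $O(\log n)$ values matter, because the bound on $Q(S)$ is negative when $Q^*\le1/(4n)$. Some additive term is to be expected, since a purely multiplicative approximation of modularity on all weighted graphs is NP-hard \cite{DLT}.

Theorem~\ref{thm:main} applies equally to the search for anti-communities, that is, to Max-Cut. Write $\mathrm{mc}(G)=\max_S\cut(\{S,\bar S\})$.

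\begin{corollary}\label{cor:maxcut}
Let $G$ have no loops and let $C=-P$. Let $x$ be any second-order stationary point of $F$ on $[-R,R]^n$. Let $\chi$ be the fraction of the edge weight that is cut when Lemma~\ref{lem:round} is applied to $z_i=r(x_i)$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha=3/4$ and $\beta=1/4$, then $\chi\ge\frac34\,\mathrm{mc}(G)$.
\item If $\mathrm{mc}(G)\ge1-\varepsilon$ with $\varepsilon>0$, $\alpha=(3\varepsilon)^{-1/2}$ and $\beta=\alpha-1+2/(3\alpha)$, then $\chi\ge1-2\sqrt{\varepsilon/3}$.
\item If $\mathrm{mc}(G)\ge\frac12+q$, with $q,\alpha,\beta$ as in Theorem~\ref{thm:module}, then $\chi\ge\frac12+q/(3\ln(1/q))$.
\end{enumerate}
\end{corollary}
\begin{proof}
A sign vector $s$ cuts the fraction $(1+s^\top Cs)/2$, and $C$ has zero diagonal. So, provided $\beta>\beta_0(\alpha)$, inequality \eqref{eq:main} and Lemma~\ref{lem:round} give
\[
\chi\ge\alpha\,\mathrm{mc}(G)+\tfrac12(1-\alpha-\beta).
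\]
The three bounds follow by substitution. It remains to check that $\beta>\beta_0(\alpha)$, which for (iii) was done above.

For (i), $Z=\int_0^1e^{-2t^2/3}dt+\frac34e^{-2/3}\ge\frac79+\frac34e^{-2/3}$. Since $\frac32e^{-2/3}<0.771<\frac79$, we get $Z>\frac94e^{-2/3}$. By \eqref{eq:beta0} this means $\beta_0(3/4)<1/4$.

For (ii), integration by parts gives $\int_0^\infty t\,r(t)e^{-H(t)/\alpha}dt=\alpha Z$. Moreover $t\,r(t)=r(t)^2+\kappa(t)$, and $Z\ge\alpha$ because $H(t)\le t$. Hence
\[
1-\alpha+\beta_0(\alpha)=\frac1Z\int_0^1(1-t^2)e^{-t^2/(2\alpha)}dt<\frac2{3\alpha}.\qedhere
\]
\end{proof}

\subsection{Networks with well separated communities}
Theorem~\ref{thm:module} loses a constant factor even if the leading module is almost disconnected from the rest of the graph. In that regime it is better to stay close to the total variation. We use the smoothing that is common in image processing \cite{AV}, and lower the resolution. For $h\in(0,1]$ consider \eqref{eq:Phi} with
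\begin{equation}\label{eq:second}
\phi(t)=\sqrt{h^2+t^2},\qquad\gamma=h^3,\qquad\psi(t)=\frac\gamma2t^2,\qquad a=b=1 .
\end{equation}
We round by using several thresholds at once. Given $x$ and $\theta\in[0,h)$, let $\cW_\theta$ be the partition of $V$ according to the value of $\lfloor(x_i-\theta)/h\rfloor$. We call its parts \emph{windows}. Let $T_\theta$ be a union of windows for which $\pi(T_\theta)$ is closest to $1/2$.

In the next two lemmas, $x$ is a $\tau$-stable point for \eqref{eq:second} with $\tau\le\gamma/8$, and $\theta$ is uniform in $[0,h)$. Nodes $i$ and $j$ then fall in different windows with probability $\rho_{ij}=\min\{1,|x_i-x_j|/h\}$. The first-order condition implies that the windows cut few edges.

\begin{lemma}\label{lem:cut}
We have $\E\cut(\cW_\theta)\le2^{-1/4}h$.
\end{lemma}
\begin{proof}
Let $g(t)=t\phi'(t)=t^2/\sqrt{h^2+t^2}$, so that $0\le g(t)\le|t|$. Then
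\[
-\tau\|x\|_\pi\le x^\top\nabla\Phi(x)=\frac12\sum_{ij}(\gamma\pi_i\pi_j-P_{ij})\,g(x_i-x_j)-\gamma\|x\|_\pi^2 .
\]
By the Cauchy--Schwarz inequality, $\sum_{ij}\pi_i\pi_j|x_i-x_j|\le\sqrt2\,\|x\|_\pi$. Since $1/\sqrt2+1/8<1$, we obtain
\[
\frac12\sum_{ij}P_{ij}\,g(x_i-x_j)\le\gamma\big(\|x\|_\pi-\|x\|_\pi^2\big)\le\frac\gamma4 .
\]
Checking the cases $|x_i-x_j|\le h$ and $|x_i-x_j|\ge h$ shows that $\rho_{ij}^2\le\sqrt2\,g(x_i-x_j)/h$. As $\sum_{ij}P_{ij}=1$, it follows that
\[
\E\cut(\cW_\theta)=\sum_{ij}P_{ij}\rho_{ij}\le\Big(\sum_{ij}P_{ij}\rho_{ij}^2\Big)^{1/2}\le\Big(\frac{\gamma}{\sqrt2\,h}\Big)^{1/2}=2^{-1/4}h.\qedhere
\]
\end{proof}

The second-order condition implies that few pairs of nodes from different communities share a window.

\begin{lemma}\label{lem:mix}
Let $\cC$ be a partition with $\cut(\cC)\le h^4$. Let $N_\theta$ be the sum of $\pi_i\pi_j$ over the ordered pairs that lie in the same window and in different parts of $\cC$. Then $\E N_\theta\le17h/8$.
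\end{lemma}
\begin{proof}
For every $v\in\R^n$,
\begin{equation}\label{eq:hess}
v^\top\nabla^2\Phi(x)v=\frac12\sum_{ij}(\gamma\pi_i\pi_j-P_{ij})\,\phi''(x_i-x_j)(v_i-v_j)^2-\gamma\|v\|_\pi^2 ,
\end{equation}
where $h\phi''(t)=(1+t^2/h^2)^{-3/2}\le1$. Write $i\not\sim j$ if $i$ and $j$ lie in different parts of $\cC$. Taking $v=\one_S$ and summing over $S\in\cC$ gives
\[
\sum_{i\not\sim j}(\gamma\pi_i\pi_j-P_{ij})\,\phi''(x_i-x_j)\le\gamma+\tau .
\]
For $s\in[0,1)$ we have $\ln(1-s)\le-s-s^2/2\le-\frac32s^2\le-\frac32\ln(1+s^2)$. Hence $1-\rho_{ij}\le h\phi''(x_i-x_j)$, and
\[
\E N_\theta\le\sum_{i\not\sim j}\pi_i\pi_j\,h\phi''(x_i-x_j)\le\frac{\cut(\cC)+h(\gamma+\tau)}{\gamma}\le\frac{17h}8.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:separated}
Let $G$ be any graph and let $h\in(0,1]$. Let $x$ be a second-order stationary point of problem \eqref{eq:Phi} with the data \eqref{eq:second}, or any $\tau$-stable point with $\tau\le h^3/8$.
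\begin{enumerate}[label=(\roman*)]
\item For every partition $\cC$ with $\cut(\cC)\le h^4$ we have $\max_\theta Q(\cW_\theta)\ge Q(\cC)-3h$.
\item For every set $S$ with $\cut(\{S,\bar S\})\le h^4$ we have $\max_\theta Q(T_\theta)\ge Q(S)-3h/2$.
\end{enumerate}
In particular, if $Q^*\ge1/4-\varepsilon$ with $\varepsilon\in(0,1/4]$ and $h=(2\varepsilon)^{1/4}$, then $\max_\theta Q(T_\theta)\ge Q^*-2\varepsilon^{1/4}$.
\end{theorem}
\begin{proof}
If $x$ lies in the box and $x_i=1$, then $0\le\phi'(x_i-x_j)<1$ for all $j$, and so $\nabla_i\Phi(x)<0$. The case $x_i=-1$ is symmetric. Hence second-order stationary points are interior and $0$-stable.

Given $\cC$, Lemmas \ref{lem:cut} and \ref{lem:mix} provide a $\theta$ with $\cut(\cW_\theta)+N_\theta\le3h$. Two nodes in the same window either lie in the same part of $\cC$ or are counted in $N_\theta$. Thus $\sum_{W\in\cW_\theta}\pi(W)^2\le\sum_{S\in\cC}\pi(S)^2+N_\theta$, and (i) follows from \eqref{eq:Qcut}.

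For (ii), choose $\theta$ in the same way for $\cC=\{S,\bar S\}$. Form a random union $T$ by including each window $W$ independently with probability $\pi(W\cap S)/\pi(W)$. Then $\pi(T)$ has mean $\pi(S)$ and variance $\sum_W\pi(W\cap S)\,\pi(W\setminus S)=N_\theta/2$. Consequently
\[
\pi(T_\theta)\pi(\bar T_\theta)\ge\E\,\pi(T)\pi(\bar T)=\pi(S)\pi(\bar S)-N_\theta/2 .
\]
Since $\cut(\{T_\theta,\bar T_\theta\})\le\cut(\cW_\theta)$, claim (ii) follows from \eqref{eq:Qcut}. Finally, if $Q^*\ge1/4-\varepsilon$, then \eqref{eq:Qcut} shows that a leading module cuts at most the fraction $2\varepsilon=h^4$, and $3h/2\le2\varepsilon^{1/4}$.
\end{proof}

Part (i) concerns the multi-community problem, and the number of communities does not have to be specified. At most $n+1$ values of $\theta$ need to be tried. Finding $T_\theta$ is a subset-sum problem, with at most $2/h+2$ items when $x$ is in the box. In general it can be solved to any additive accuracy $\eta$ in time polynomial in $n$ and $1/\eta$ \cite{IK}.

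\subsection{Comparison with the semidefinite and spectral approaches}
The closest earlier result is that of Mei, Misiakiewicz, Montanari and Oliveira \cite{MMMO}. They assign a unit vector in $\R^k$ to each node, and show that every local maximizer has value at least
\[
\SDP(C)-\frac{\SDP(C)+\SDP(-C)}{k-1}.
\]
This bound says nothing for $k\le2$. To detect modularity $q$ it requires, in general, $k$ of order $1/q$. Their Max-Cut ratio $0.878\,(1-1/(k-1))$ reaches $3/4$ at $k=8$. Sharp results that include $k=2$ are given in \cite{Sharp} for positive semidefinite costs, whereas modularity matrices are usually indefinite. Theorem~\ref{thm:main} needs one real variable per node for all values of $\alpha$ and $\beta$.

The recursive spectral algorithms of Trevisan \cite{Trevisan} also work with scalar variables, through a sequence of eigenvector problems. The bounds that correspond to the three parts of Corollary~\ref{cor:maxcut} are $0.614$ (in the analysis of Soto \cite{Soto}), $1-4\sqrt\varepsilon+8\varepsilon$ and $\frac12+e^{-O(1/q)}$. The orders $\sqrt\varepsilon$ and $q/\ln(1/q)$ in the corollary are those of Goemans and Williamson \cite{GW} and of Charikar and Wirth \cite{CW}. Under the Unique Games Conjecture it is NP-hard to improve them \cite{KKMO,KO}.

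We do not improve on what convex relaxations achieve in polynomial time. They give the ratio $0.878$ for Max-Cut \cite{GW} and better additive bounds for modularity \cite{GM,KMM}. For nearly disconnected bisections, the Lasserre hierarchy gives an error of order $\sqrt\varepsilon$ \cite{RT}. What is new here is that the bounds hold at every local maximizer of a problem in $n$ variables.

Several ingredients are borrowed. The use of the Hessian to bound the semidefinite optimum is standard for low-rank factorizations \cite{BM,MMMO}. Rounding by truncation comes from \cite{CW,FL}. Changing an objective in order to improve its local optima is the idea of non-oblivious local search \cite{KMSV}. Equation \eqref{eq:stein} is a Stein equation \cite{Stein} for the density proportional to $e^{-H/\alpha}$. Related one-dimensional diffusions are used for rounding in \cite{EN}, and separable potentials are used for random spin glasses in \cite{JSS}. The view of \eqref{eq:Phi} as a layout, with attraction along edges and repulsion from the null model, is due to Noack \cite{Noack}.

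\section{Limits of total variation relaxations}\label{sec:limits}
We call $z\in[-1,1]^n$ \emph{compatible} with $x$ if $z_i=z_j$ whenever $x_i=x_j$. The sign vector of a level set of $x$ is compatible with $x$. So are the sign vector of a union of windows and the truncated vector of Theorem~\ref{thm:module}. A bound on $\hQ(z)$ for all compatible $z$ therefore limits optimal thresholding, as well as the quantities that we bounded from below in Section~\ref{sec:guarantees}. It does not limit further processing that uses the graph to separate nodes with equal values.

\subsection{The smoothing with exponent $1<p<2$}
The kernel $|t|^p$ has infinite curvature at the origin. As a result, the few edges between two communities can hold their endpoints together against any smooth force.

\begin{theorem}\label{thm:power}
For every $\gamma\in(0,1]$ and every integer $m\ge2$ there is a connected weighted graph on $2m+2$ nodes, without loops and with
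\[
Q^*\ge\frac14-\frac2{m+2},
\]
that has the following property. For all $p\in(1,2)$, $a,b>0$ and $\psi\in C^2(\R)$, problem \eqref{eq:Phi} with $\phi(t)=|t|^p$ has a local maximizer $x^*$ such that $\hQ(z)\le2/(m+2)$ for every $z$ compatible with $x^*$.
\end{theorem}
\begin{proof}
\emph{The graph.} The nodes are $(k,\sigma)$ with $k\in\{0,\dots,m\}$ and $\sigma=\pm1$. Nodes with the same $\sigma$ form a layer, and nodes with the same $k$ form a pair. In each layer, the nodes $1,\dots,m$ form a clique with unit weights, and node $0$ is joined to node $k$ with weight $\eta_k=\gamma k/(2m)$. The two nodes of pair $k\ge1$ are joined with weight $2-\eta_k$, and those of pair $0$ with weight $2(m+1)-\sum_k\eta_k$.

The degrees are $d_k=m+1$ for $k\ge1$ and $d_0=2(m+1)$, so $\vol G=2(m+1)(m+2)$. The weight between the layers is at most $4(m+1)$. By \eqref{eq:Qcut}, a layer has modularity at least $1/4-2/(m+2)$.

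Let $\lambda=(m+1)/(m+2)\in[3/4,1)$. If $z\in[-1,1]^n$ takes a single value $z_k$ on each pair, then \eqref{eq:Qhat} gives
\[
4\vol G\cdot\hQ(z)=(2\lambda-2)\sum_{1\le k<l}(z_k-z_l)^2+\sum_{k\ge1}(4\lambda-2\eta_k)(z_0-z_k)^2\le16m ,
\]
so $\hQ(z)\le2/(m+2)$. It is therefore enough to find a local maximizer that is constant on each pair.

If $\psi'(b)<0$, all partial derivatives of $\Phi$ are positive at the constant vector with entries $b$. As $\Phi$ is $C^1$, this vector is a local maximizer. The case $\psi'(-a)>0$ is symmetric. So we assume from now on that $\psi'(-a)\le0\le\psi'(b)$.

\emph{The candidate.} On vectors with value $t_k$ on pair $k$, the function $\vol G\cdot\Phi$ equals
\[
f(t)=\sum_{0\le k<l}\omega_{kl}|t_k-t_l|^p-2\sum_{k\ge0}d_k\psi(t_k),
\]
where $\omega_{kl}=2\gamma\lambda-2<0$ for $k,l\ge1$ and $\omega_{0k}=4\gamma\lambda-2\eta_k>0$. Let $t^*$ be a global maximizer of $f$ on $[-a,b]^{m+1}$, and let $x^*$ be the corresponding vector. Put $J=\{k:\partial_kf(t^*)\ne0\}$. For $k\in J$, the value $t_k^*$ is at a bound and the derivative points strictly out of the box. We claim the following.
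\begin{enumerate}[label=(\alph*)]
\item $t_0^*\ne t_k^*$ for every $k\ge1$.
\item If $t_k^*=t_l^*$ with $1\le k<l$, then $k\in J$ or $l\in J$.
\end{enumerate}
Suppose that $t_0^*=t_k^*$ for some $k\ge1$. All $\omega_{0l}$ are positive. So if $0\notin J$, a small feasible change $s$ of $t_0^*$ increases $f$ by at least $\omega_{0k}|s|^p-O(s^2)>0$, which is impossible. Hence $0\in J$, and by symmetry we may take $t_0^*=t_k^*=b$. Optimality in $t_k$ gives
\[
0\le\partial_kf(t^*)=p\,(2\gamma\lambda-2)\sum_{l\ge1}(b-t_l^*)^{p-1}-2d_k\psi'(b).
\]
Both terms on the right are nonpositive, so $t_l^*=b$ for all $l$ and $\psi'(b)=0$. Then $\partial_0f(t^*)=0$, contradicting $0\in J$. This proves (a). In the situation of (b),
\[
|\partial_kf(t^*)-\partial_lf(t^*)|=p\,|\omega_{0k}-\omega_{0l}|\,|t_k^*-t_0^*|^{p-1}.
\]
This is positive by (a) and because the $\eta_k$ are distinct, which proves (b).

\emph{Local maximality.} Exchanging the layers is an automorphism of the graph. So both nodes of pair $k$ have partial derivative $\partial_kf(t^*)/(2\vol G)$ at $x^*$. Let $x$ be feasible and close to $x^*$. Since $\nabla\Phi$ is continuous, moving the nodes of the pairs in $J$ back to their bounds does not decrease $\Phi$. We may thus assume that $x_{(k,\sigma)}=t_k+\sigma y_k$, where $t$ is feasible and $y_k=0$ for $k\in J$. We split the terms of $\vol G\cdot\Phi(x)$ into three groups.
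\begin{itemize}
\item The term inside pair $k$ is $|2y_k|^p$ times a coefficient. This coefficient is $\gamma\lambda/2-2+\eta_k$ for $k\ge1$, and $2\gamma\lambda-2(m+1)+\sum_l\eta_l$ for $k=0$. It is at most $-1$ in both cases, so these terms sum to at most $-\|y\|_\infty^p$.
\item Consider two pairs with $t_k^*=t_l^*$. By (a) and (b) we have $k,l\ge1$ and, say, $y_l=0$. The four terms between them sum to $\frac12\omega_{kl}\big(|t_k+y_k-t_l|^p+|t_k-y_k-t_l|^p\big)$. As $\omega_{kl}<0$, convexity bounds this by $\omega_{kl}|t_k-t_l|^p$.
\item The remaining terms, including the penalty, form a $C^2$ function of $(t,y)$ near $(t^*,0)$ that is invariant under $y\mapsto-y$. It differs from its value at $(t,0)$ by at most $K\|y\|_\infty^2$, where $K$ does not depend on $(t,y)$.
\end{itemize}
Adding up, and using $p<2$, we conclude that
\[
\vol G\cdot\Phi(x)\le f(t)-\|y\|_\infty^p+K\|y\|_\infty^2\le f(t^*)
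\]
for all feasible $x$ close enough to $x^*$.
\end{proof}

The case $\gamma=1$, $\psi=0$ is the smooth problem of \cite{CRT}. The theorem makes no claim about the size of the basin of $x^*$, so it is consistent with the good performance reported there.

\subsection{The logarithmic factor}
We use the following theorem of Alon, Makarychev, Makarychev and Naor \cite{AMMN}. There is an absolute constant $c_0>0$ such that, for every $m\ge2$, some nonzero symmetric $m\times m$ matrix $C$ with zero diagonal satisfies
\begin{equation}\label{eq:ammn}
\SDP(C)\ge c_0\ln m\cdot\OPT(C).
\end{equation}
We turn its semidefinite solution into an actual community of a larger graph, in such a way that the Hessian does not reveal this community.

\begin{theorem}\label{thm:log}
There is an absolute constant $K$ such that, for all $q\in(0,1/16]$ and $\gamma\in(0,1]$, there are arbitrarily large regular weighted graphs, with loops, that satisfy $Q^*\ge q$ and have the following property. Let $k\ge1$, let $\mathcal B\subset\R^k$ be a compact box, and let $\phi\in C^2(\R^k\times\R^k)$ and $\psi\in C^2(\R^k)$. Then
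\[
\Phi(x)=\frac12\sum_{uv}(\gamma\pi_u\pi_v-P_{uv})\,\phi(x_u,x_v)-\sum_u\pi_u\psi(x_u)
\]
has a second-order stationary point $x^*$ on $\mathcal B^n$ such that $\hQ(z)\le Kq/\ln(1/q)$ for every $z$ compatible with $x^*$.
\end{theorem}
\begin{proof}
\emph{The graph.} Let $m=\lfloor(4q)^{-1/2}\rfloor\ge2$. Take $C$ as in \eqref{eq:ammn}, scaled so that $\max|C_{ij}|=1$, and let $X$ attain $\SDP(C)$. Pick $i,j$ with $|C_{ij}|=1$. Uniform random signs subject to $s_is_j=C_{ij}$ have expected value $2$, so $\SDP(C)\ge\OPT(C)\ge2$. Hence $\theta=8m^2q/\SDP(C)$ is at most $1$.

Let $I$ be an index set that contains the same number of copies of each element of $\{1,\dots,m\}\times\{\pm1\}$. This number is arbitrary. Write $(i_\mu,s_\mu)$ for the element of which $\mu\in I$ is a copy. On the node set $I\times\{\pm1\}$ define
\[
A_{(\mu,\sigma),(\nu,\sigma')}=\gamma+D_{\mu\nu}\,(1+\sigma\sigma'X_{i_\mu i_\nu}),\qquad
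D_{\mu\nu}=1-\gamma+\frac\theta2\,C_{i_\mu i_\nu}s_\mu s_\nu .
\]
Since $D_{\mu\nu}\ge\frac12-\gamma$ and the factor in parentheses lies in $[0,2]$, all weights are nonnegative. Averaging over $\sigma'$ and $s_\nu$ shows that every degree equals $n$. Thus $\pi_u=1/n$ and
\[
n^2B_{(\mu,\sigma),(\nu,\sigma')}=\frac\theta2\,C_{i_\mu i_\nu}s_\mu s_\nu+\sigma\sigma'D_{\mu\nu}X_{i_\mu i_\nu}.
\]
The sign vector $z_{(\mu,\sigma)}=s_\mu\sigma$ has $\hQ(z)=\theta\langle C,X\rangle/(8m^2)=q$, so $Q^*\ge q$.

Suppose instead that $z\in[-1,1]^n$ does not depend on $\sigma$. Let $\bar z_i\in[-1,1]$ be the average of $s_\mu z_\mu$ over the indices with $i_\mu=i$. By Lemma~\ref{lem:round} and \eqref{eq:ammn},
\[
\hQ(z)=\frac{\theta\,\bar z^\top C\bar z}{8m^2}\le q\,\frac{\OPT(C)}{\SDP(C)}\le\frac q{c_0\ln m}\le\frac{Kq}{\ln(1/q)} .
\]
It remains to find a second-order stationary point that does not depend on $\sigma$.

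\emph{The stationary point.} Write $x_{(\mu,\sigma)}=t_\mu+\sigma y_\mu$. Then
\[
\Phi=-\frac2{n^2}\sum_{\mu\nu}D_{\mu\nu}\,\E\,\phi(t_\mu+\sigma y_\mu,\,t_\nu+\sigma'y_\nu)-\frac2n\sum_\mu\E\,\psi(t_\mu+\sigma y_\mu),
\]
where in each term $\sigma,\sigma'$ are random signs with mean zero and $\E\sigma\sigma'=X_{i_\mu i_\nu}$. Let $f(t)$ be the value at $y=0$. Let $t^*$ be a global maximizer of $f$ on $\mathcal B^I$, and let $x^*$ correspond to $(t^*,0)$.

The function $\Phi$ is even in $y$. So at $x^*$ its gradient in $y$ and its mixed second derivatives in $(t,y)$ vanish. In particular $\nabla_{(\mu,\sigma)}\Phi(x^*)=\frac12\nabla_\mu f(t^*)$, and the first-order conditions hold.

The Hessian in $t$ is $M=\nabla^2f(t^*)$, which is negative semidefinite on the free variables. Denote its $k\times k$ blocks by $M_{\mu\nu}$. Expanding each term of $\Phi$ to second order, and using $\sigma^2=1=X_{ii}$, we see that the Hessian in $y$ is the quadratic form
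\[
\sum_{\mu\nu}X_{i_\mu i_\nu}\,y_\mu^\top M_{\mu\nu}\,y_\nu=\E\sum_{\mu\nu}(\xi_{i_\mu}y_\mu)^\top M_{\mu\nu}\,(\xi_{i_\nu}y_\nu),\qquad\xi\sim N(0,X).
\]
If $y$ is supported on the free variables, then so is $(\xi_{i_\mu}y_\mu)_\mu$, and the expectation is nonpositive. Hence $x^*$ is second-order stationary.
\end{proof}

Theorems \ref{thm:module} and \ref{thm:log} together identify the best guarantee of this kind. Among the $C^2$ objectives considered here, the largest value of $\hQ$ that can be ensured at all second-order stationary points, on all graphs with $Q^*\ge q$, has order $q/\ln(1/q)$. Note that the point in Theorem~\ref{thm:log} need not be a local maximizer when its Hessian is singular or a multiplier vanishes.

\section{An algorithm for computing stable points}\label{sec:algorithm}
First-order stationarity is not enough for our bounds, since the origin is stationary for both objectives of Section~\ref{sec:guarantees}. Algorithm~\ref{alg} adds the customary curvature step to gradient ascent, as is done for instance in \cite{MMMO}. It needs no projection, because the guarantees for $\tau$-stable points hold on all of $\R^n$. The constants are
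\[
(L,L',\Delta)=\Big(3,\ \frac4\alpha,\ R\Big)\ \text{ for }\Phi=F\text{ of Theorem~\ref{thm:main}},\qquad
(L,L',\Delta)=\Big(\frac3h,\ \frac6{h^2},\ \frac{h^3}4\Big)\ \text{ for \eqref{eq:second}}.
\]

\begin{algorithm}[h]
\caption{Ascent with curvature steps}\label{alg}
\begin{algorithmic}
\STATE Choose $\tau>0$ and start from $x=0$
\WHILE{$x$ is not $\tau$-stable}
\STATE Compute $g=\Pi^{-1}\nabla\Phi(x)$
\IF{$\|g\|_\pi>\tau$}
\STATE Replace $x$ by $x+g/L$
\ELSE
\STATE Find $v$ with $\|v\|_\pi=1$, $v^\top\nabla^2\Phi(x)v>\tau$ and $v^\top\nabla\Phi(x)\ge0$
\STATE Replace $x$ by $x+\tau v/(L'\|v\|_\infty)$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
For either objective, in exact arithmetic, Algorithm~\ref{alg} stops at a $\tau$-stable point after at most $2L\Delta/\tau^2$ gradient steps and at most $3L'^2\Delta/(\tau^3\min_i\pi_i)$ curvature steps.
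\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

The bound on gradient steps does not depend on the size of the graph. For unweighted graphs $1/\min_i\pi_i\le2|E|$. So the guarantees of Theorems \ref{thm:module} and \ref{thm:separated} are reached within a number of steps that is polynomial in $|E|$ and in $1/q$ or $1/h$. A curvature step requires one symmetric eigenvector computation. For the objective of Theorem~\ref{thm:module} the null model has rank one. Hence a gradient, a Hessian--vector product and the final rounding each cost $O(n+|E|)$ operations and evaluations of $\psi'$ or $\psi''$.

\section{Conclusions}\label{sec:conclusions}
The worst-case quality of local maximizers depends on how the modularity total variation is smoothed. With an exponent $1<p<2$, their level sets can miss an almost perfect bipartition, and no $C^2$ node penalty prevents this. With the quadratic kernel and a penalty tuned to a lower bound $q$ on $Q^*$, one variable per node gives a ratio of order $1/\ln(1/q)$, up to a small rounding loss. In the setting of Theorem~\ref{thm:log}, more variables do not improve this order. With the kernel $\sqrt{h^2+t^2}$, a low resolution and a quadratic penalty, every local maximizer is nearly optimal when the best communities are well separated.

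Several questions remain. We do not know the best Max-Cut ratio that a scalar relaxation can ensure at all local maximizers, or whether the error $\varepsilon^{1/4}$ of Theorem~\ref{thm:separated} can be lowered to $\sqrt\varepsilon$ for the leading module. We have not treated exponents $p>2$ beyond Theorem~\ref{thm:log}, and we have not run experiments. It would be natural to test the sets produced here as starting points for the method of \cite{CRT}, since keeping the better of the two results preserves the guarantees.

\appendix
\section{Convergence analysis of Algorithm~\ref{alg}}\label{app}

\begin{lemma}\label{lem:constants}
For either objective, all $x,v\in\R^n$ and all $s\ge0$, we have $\Phi(x)-\Phi(0)\le\Delta$ and
\[
|v^\top\nabla^2\Phi(x)v|\le L\|v\|_\pi^2,\qquad
\big|v^\top\big(\nabla^2\Phi(x+sv)-\nabla^2\Phi(x)\big)v\big|\le L's\,\|v\|_\infty\|v\|_\pi^2 .
\]
\end{lemma}
\begin{proof}
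For $F$ we have $|v^\top Cv|\le\frac12\sum_{ij}|C_{ij}|(v_i^2+v_j^2)\le\|v\|_\pi^2$. The three bounds then follow from parts (ii) and (iii) of Lemma~\ref{lem:penalty}.

For \eqref{eq:second} we have $0\le\phi(t)-\phi(0)\le|t|$. Therefore
\[
\Phi(x)-\Phi(0)\le\gamma\big(\|x\|_\pi/\sqrt2-\|x\|_\pi^2/2\big)\le\gamma/4 .
\]
Moreover $0<\phi''\le1/h$, $|\phi'''|\le1/h^2$ and
\[
\frac12\sum_{ij}\pi_i\pi_j(v_i-v_j)^2\le\|v\|_\pi^2,\qquad\frac12\sum_{ij}P_{ij}(v_i-v_j)^2\le2\|v\|_\pi^2 .
\]
So the form \eqref{eq:hess} lies between $-(2/h+\gamma)\|v\|_\pi^2$ and $(\gamma/h)\|v\|_\pi^2$. When $x$ is replaced by $x+sv$, each factor $\phi''(x_i-x_j)$ changes by at most $2s\|v\|_\infty/h^2$. This gives the last bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:constants} and Taylor's formula, a gradient step increases $\Phi$ by at least $\|g\|_\pi^2/(2L)\ge\tau^2/(2L)$. A curvature step has length $s=\tau/(L'\|v\|_\infty)$, and it increases $\Phi$ by at least
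\[
\frac{s^2\tau}2-\frac{L's^3\|v\|_\infty}6=\frac{\tau^3}{3L'^2\|v\|_\infty^2}\ge\frac{\tau^3\min_i\pi_i}{3L'^2},
\]
because $\|v\|_\pi=1$. The total increase is at most $\Delta$, which bounds the number of steps of each kind.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AV} R. Acar and C. R. Vogel. Analysis of bounded variation penalty methods for ill-posed problems. \emph{Inverse Problems} 10, 1994.
\bibitem{AMMN} N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. \emph{Invent. Math.} 163, 2006.
\bibitem{OGP} S. Bhamidi, D. Gamarnik, R. van der Hofstad, N. Litvak, P. Pra{\l}at, F. Skerman and Y. Tousinejad. The stochastic block model has the overlap graph property for modularity. arXiv:2605.10911, 2026.
\bibitem{Boyd} Z. Boyd, E. Bae, X.-C. Tai and A. L. Bertozzi. Simplified energy landscape for modularity using total variation. \emph{SIAM J. Appl. Math.} 78, 2018.
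\bibitem{Brandes} U. Brandes, D. Delling, M. Gaertler, R. G\"orke, M. Hoefer, Z. Nikoloski and D. Wagner. On modularity clustering. \emph{IEEE Trans. Knowl. Data Eng.} 20, 2008.
\bibitem{BM} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95, 2003.
\bibitem{CW} M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. \emph{FOCS}, 2004.
\bibitem{CRT} A. Cristofari, F. Rinaldi and F. Tudisco. Total variation based community detection using a nonlinear optimization approach. \emph{SIAM J. Appl. Math.} 80, 2020. arXiv:1907.08048.
\bibitem{DD} B. DasGupta and D. Desai. On the complexity of Newman's community finding approach for biological and social networks. \emph{J. Comput. System Sci.} 79, 2013.
\bibitem{DLT} T. N. Dinh, X. Li and M. T. Thai. Network clustering via maximizing modularity: approximation algorithms and theoretical limits. \emph{ICDM}, 2015. arXiv:1602.01016.
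\bibitem{EN} R. Eldan and A. Naor. Krivine diffusions attain the Goemans--Williamson approximation ratio. Preprint, 2019.
\bibitem{FL} U. Feige and M. Langberg. The RPR$^2$ rounding technique for semidefinite programs. \emph{J. Algorithms} 60, 2006.
\bibitem{GM} D. Garc\'ia-Soriano and A. Miyauchi. Hermite brings a laptop: analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.
\bibitem{GW} M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42, 1995.
\bibitem{Good} B. H. Good, Y.-A. de Montjoye and A. Clauset. Performance of modularity maximization in practical contexts. \emph{Phys. Rev. E} 81, 2010.
\bibitem{Hu} H. Hu, T. Laurent, M. A. Porter and A. L. Bertozzi. A method based on total variation for network modularity optimization using the MBO scheme. \emph{SIAM J. Appl. Math.} 73, 2013.
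\bibitem{IK} O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{J. ACM} 22, 1975.
\bibitem{JSS} D. Jekel, J. S. Sandhu and J. Shi. Potential Hessian ascent: the Sherrington--Kirkpatrick model. \emph{SODA}, 2025.
\bibitem{KMM} Y. Kawase, T. Matsui and A. Miyauchi. Additive approximation algorithms for modularity maximization. arXiv:1601.03316, 2016.
\bibitem{KMSV} S. Khanna, R. Motwani, M. Sudan and U. Vazirani. On syntactic versus computational views of approximability. \emph{SIAM J. Comput.} 28, 1998.
\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.} 37, 2007.
\bibitem{KO} S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. \emph{Theory Comput.} 5, 2009.
\bibitem{MMMO} S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{COLT}, 2017. arXiv:1703.08729.
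\bibitem{Newman} M. E. J. Newman. Finding community structure in networks using the eigenvectors of matrices. \emph{Phys. Rev. E} 74, 2006.
\bibitem{NG} M. E. J. Newman and M. Girvan. Finding and evaluating community structure in networks. \emph{Phys. Rev. E} 69, 2004.
\bibitem{Noack} A. Noack. Modularity clustering is force-directed layout. \emph{Phys. Rev. E} 79, 2009.
\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{RB} J. Reichardt and S. Bornholdt. Statistical mechanics of community detection. \emph{Phys. Rev. E} 74, 2006.
\bibitem{Sharp} Sharp curvature guarantees and a cost-rank threshold for positive semidefinite optimization over products of spheres. arXiv:2612.34824, 2026.
\bibitem{Soto} J. A. Soto. Improved analysis of a Max-Cut algorithm based on spectral partitioning. \emph{SIAM J. Discrete Math.} 29, 2015.
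\bibitem{Stein} C. Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem{Trevisan} L. Trevisan. Max Cut and the smallest eigenvalue. \emph{SIAM J. Comput.} 41, 2012. arXiv:0806.1978.
\bibitem{TMH} F. Tudisco, P. Mercado and M. Hein. Community detection in networks via nonlinear modularity eigenvectors. \emph{SIAM J. Appl. Math.} 78, 2018.
\end{thebibliography}

\end{document}
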